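\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Ot}{\widetilde O}
\newcommand{\IM}{\mathrm{IM}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}

\title{Test Set Sizing Without a Fixed Split:\\ Sharp Limits for the Integrity Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dubbs showed that the train/test split minimizing the Integrity Metric for Gaussian ridge regression trains on order $m^{2/3}$ of the $m$ rows. Those rows are lost for error estimation. We determine how much of this loss is necessary. We allow any procedure that returns a predictor and a reported error which, like a test error, is conditionally unbiased for that predictor's true error under every data distribution. With $n$ features and noise variance $\sigma^2$, the least possible Integrity Metric is $\sigma^4\big(2/m+(n(n+10)+o(1))/m^2\big)$, a loss of only $n(n+10)/2$ rows. If $\sigma$ is only known to lie in an interval, the coefficient $n(n+10)$ becomes $n^2+(4\nu+o(1))n^{4/3}$ for large $n$, where $-\nu$ is the first zero of the Airy function. The lower bounds cover all predictors, linear or not. Both are matched by a randomized ridge regression that holds out one row and then averages over which row it might have been.
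\end{abstract}

\section{Introduction}

A test set gives an unbiased estimate of the error of the very model that was trained, whatever the distribution of the data. The price is that the training rows do not contribute to the estimate. Dubbs \cite{Dubbs2025} found the best split for ridge regression under his Integrity Metric (IM). This paper finds how far that optimum can be improved without giving up the guarantee that a test set provides.

We use the model of \cite{Dubbs2025}. The $m\times n$ matrix $X$ has independent $N(0,\Sigma)$ rows $x_i$, with $\Sigma$ positive definite, and
$$ y=Xb+\sigma\epsilon,\qquad b\sim N(0,c^2I),\qquad \epsilon\sim N(0,I), $$
where $X,b,\epsilon$ are independent and $c,\sigma>0$. A \emph{procedure} takes the $m$ rows $(x_i,y_i)$ and an independent random seed. It returns a predictor $f:\mathbb R^n\to\mathbb R$ and a reported error $T$. All maps are assumed measurable. We call the procedure \emph{honest} if, whenever the rows are i.i.d.\ from any distribution $P$, the report $T$ is nonnegative or integrable and
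\begin{equation}\label{eq:honest}
E(T\mid f)=R(f),\qquad\text{where } R(f)=\int (y-f(x))^2\,dP(x,y).
\end{equation}
Every train/test split is honest. Without a condition such as \eqref{eq:honest}, $T$ would not need to say anything about $f$. In the Gaussian model, define the Integrity Metric and its excess $K$ by
$$ \IM=E\big((T-\sigma^2)^2\big)=\sigma^4\left(\frac2m+\frac K{m^2}\right). $$
Here $2\sigma^4/m$ is what one would get by testing the true $b$ on all $m$ rows. Thus $K/2$ counts lost rows, in the sense of Hodges and Lehmann \cite{HL}.

For ridge regression trained on $p$ rows, the calculation in \cite{Dubbs2025} gives $\IM/\sigma^4=2/(m-p)+n(n+2)/p^2$ up to terms that are negligible near the optimum. The best $p$ is asymptotic to $(n(n+2))^{1/3}m^{2/3}$, and there
\begin{equation}\label{eq:split}
K\sim 3\,(n(n+2))^{1/3}\,m^{2/3}.
\end{equation}
We show that $K$ can stay bounded, and we find how small it can be. Let $-\nu=-2.338\ldots$ be the largest zero of the Airy function $\Ai$.

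\medskip
\noindent{\bf Theorem 8.} {\it Hold $n$, $\Sigma$ and $c$ fixed as $m\to\infty$.
\begin{enumerate}
\item[(a)] For each $\sigma>0$, the infimum of $K$ over all honest procedures tends to $n(n+10)$.
\item[(b)] There is an honest procedure, using no knowledge of $\sigma$, $c$ or $\Sigma$, for which $K\to\kappa_n$ uniformly for $\sigma$ in compact subsets of $(0,\infty)$. The limit depends only on $n$, and
$$ \kappa_n=n^2+(4\nu+o(1))\,n^{4/3}\qquad(n\to\infty). $$
\item[(c)] Let $0<\sigma_1<\sigma_2$, $\delta>0$ and $n\ge n_0(\sigma_1,\sigma_2,\delta)$. For all large $m$, every honest procedure satisfies
$$ \sup_{\sigma_1\le\sigma\le\sigma_2}K\ \ge\ n^2+(4\nu-\delta)\,n^{4/3}. $$
\end{enumerate}}
\medskip

The lower bounds apply to trees, neural networks and all other predictors, and they use \eqref{eq:honest} only for Gaussian linear $P$. The procedures that match them satisfy \eqref{eq:honest} for every $P$ at every sample size $m\ge2$. Part (a) allows procedures tuned to the true $\sigma$, as in Barankin's locally best unbiased estimation \cite{Barankin}. Parts (b) and (c) give the price of not knowing $\sigma$.

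Several of our tools have a history. Cohen and Sackrowitz \cite{CS} Rao--Blackwellized a held-out estimate while keeping it conditionally unbiased. Fithian, Sun and Taylor \cite{FST} showed, for selective tests, that splitting wastes the information left over in the training rows. Added noise replaces splitting in \cite{TT,RY}. A hidden held-out index appears in the generalization bounds of \cite{HMRD}, and Rao--Blackwellization over splits appears in \cite{ZL}. Our Lemma 3 is a Cram\'er--Rao argument with the remainder kept. Levit \cite{Levit} and Bickel \cite{Bickel} obtained second-order minimax constants from eigenvalue problems, and squared Airy densities minimize Fisher information in the design of privacy noise \cite{Alghamdi}. To our knowledge, the sharp bounds in Theorem 8 and the randomization that attains them are new.

Earlier work on test set sizing optimizes the size of an ordinary split. The exponent $2/3$ appears in \cite{LG,Dubbs2024,Dubbs2025}, while \cite{PB,AM,Joseph} use other criteria and obtain training sets of order $m$. Cross-validation uses every row, but it estimates an error averaged over training sets \cite{BHT} and does not in general satisfy \eqref{eq:honest}. Recent papers study optimal randomization for cross-validation with normal data of known variance \cite{CLP}, and the cost of unbiased evaluation in best-of-$N$ selection \cite{SL}.

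\section{Preliminaries}

In this section $n$, $\Sigma$ and $c$ are fixed, and $\sigma$ lies in an interval $J=[\sigma_1,\sigma_2]$ with $0<\sigma_1<\sigma_2$. Limits are taken as $m\to\infty$, uniformly on $J$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_k$ for the $L^k$ norm of a random quantity.

We write $u=\Ot(m^{-k})$ if, for all $\delta,N>0$, the probability that $|u|>m^{-k+\delta}$ is at most $m^{-N}$ for large $m$. Such bounds can be added and multiplied, and a union bound makes them hold for all rows at once. A centered average of $m$ i.i.d.\ variables with all moments finite is $\Ot(m^{-1/2})$, by Markov's inequality. If $u=\Ot(m^{-1/2})$ and each moment of $u$ grows at most polynomially in $m$, then $u\to0$ in every $L^k$, by Cauchy--Schwarz.

\begin{prop}\label{prop:hidden}
Suppose a randomized learner maps $m-1$ rows to an output $\theta$, which determines a predictor $f$. Let $k_i(\theta)$ be the density of the output, with respect to a fixed $\sigma$-finite measure, when the learner is given every row but the $i$th. Choose $i_*$ uniformly from $\{1,\dots,m\}$, draw $\theta$ from $k_{i_*}$, and report
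\begin{equation}\label{eq:T}
T=\frac{\sum_i k_i(\theta)\,\ell_i}{\sum_i k_i(\theta)},\qquad \ell_i=(y_i-f(x_i))^2.
\end{equation}
This procedure is honest.
\end{prop}

\begin{proof}
Row $i_*$ has law $P$ and is independent of $\theta$, so $E(\ell_{i_*}\mid\theta)=R(f)$. By Bayes' rule, $T$ is the conditional expectation of $\ell_{i_*}$ given $\theta$ and all $m$ rows. The tower property gives \eqref{eq:honest}.
\end{proof}

We now return to the Gaussian model. Let $\cG$ be the $\sigma$-field generated by the rows and the seed. Put $\alpha_0=\sigma^2/c^2$ and
$$ V=(X^\top X+\alpha_0I)^{-1},\quad \tilde b=VX^\top y,\quad Q=\frac{|y-X\tilde b|^2}{\sigma^2}-(m-n),\quad \chi=|\epsilon|^2-m. $$

\begin{lem}\label{lem:post}
There is a standard normal $Z\in\mathbb R^n$, independent of $\cG$, such that
$$ \sqrt m\,\Sigma^{1/2}(b-\tilde b)/\sigma=Z+e_1,\qquad \chi=Q+|Z|^2-n+e_2, $$
where $e_1,e_2\to0$ in every $L^k$.
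\end{lem}

\begin{proof}
Given $\cG$, the law of $b$ is $N(\tilde b,\sigma^2V)$. The matrix $M=m\Sigma^{1/2}V\Sigma^{1/2}$ equals $I+\Ot(m^{-1/2})$, and its norm is deterministically $O(m)$. Take $Z=M^{-1/2}\sqrt m\,\Sigma^{1/2}(b-\tilde b)/\sigma$. Then $e_1=(M^{1/2}-I)Z\to0$ in every $L^k$. Completing the square gives
$$ |y-Xb|^2+\alpha_0|b|^2=|y-X\tilde b|^2+\alpha_0|\tilde b|^2+\sigma^2|Z|^2. $$
Hence $e_2=(|\tilde b|^2-|b|^2)/c^2$, which tends to $0$ in every $L^k$ because $b-\tilde b$ does.
\end{proof}

Rescale the reported error and the true error by setting
$$ Y=\frac{m(T-\sigma^2)}{\sigma^2},\qquad \rho=\frac{m(R(f)-\sigma^2)}{\sigma^2},\qquad W=Y-\rho-\chi. $$
Then $K=E(Y^2)-2m$. Note that $R(f)-\sigma^2$ is the mean of $(f(x)-x^\top b)^2$ over $x\sim N(0,\Sigma)$, so it is a function of $f$ and $b$ alone.

\begin{lem}\label{lem:identity}
Every honest procedure with finite $\IM$ satisfies $K=E(\rho^2)+E(W^2)$.
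\end{lem}

\begin{proof}
The rows are i.i.d.\ given $b$, so honesty gives $E(Y\mid f,b)=\rho$. Thus $\rho\in L^2$ and
$$ E(Y^2)=E(\rho^2)+E\big((Y-\rho)^2\big). $$
The variable $\tilde T=T-(R(f)-\sigma^2)$ is a fixed function of $b$, the rows and the seed. For $\tau$ near $\sigma$, the likelihood ratio of noise level $\tau$ to noise level $\sigma$ is in $L^2$. So both terms of $\tilde T$ are integrable at level $\tau$, and honesty says that $\tilde T$ has mean $\tau^2$ there.

The likelihood ratio is differentiable in $L^2$ with respect to $\tau^2$, with derivative $\chi/(2\sigma^2)$ at $\tau=\sigma$. Therefore $E(\tilde T\chi)=2\sigma^2$. Since $Y-\rho=m(\tilde T-\sigma^2)/\sigma^2$, we get $E((Y-\rho)\chi)=2m=E(\chi^2)$. So $W$ is orthogonal to $\chi$, and $E((Y-\rho)^2)=2m+E(W^2)$.
\end{proof}

Write $f(x)=x^\top\beta+f_\perp(x)$, where $f_\perp$ is orthogonal to the linear functions in $L^2(N(0,\Sigma))$. Let $D$ be $m/\sigma^2$ times the squared norm of $f_\perp$ in that space. Define the $\cG$-measurable quantities
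$$ w=\sqrt m\,\Sigma^{1/2}(\beta-\tilde b)/\sigma,\qquad \Delta=|w|^2+D,\qquad \cE=Y-Q-n-\Delta. $$
Thus $\Delta$ is the rescaled squared distance from $f$ to the Bayes predictor.

\begin{lem}\label{lem:decomp}
For honest procedures,
\begin{equation}\label{eq:decomp}
K=n(n+10)+E\big(\Delta^2+2n\Delta+8|w|^2+\cE^2\big)+o(1).
\end{equation}
The error is uniform over all procedures and $\sigma\in J$ for which either $K$ or the displayed expectation is at most a given constant.
\end{lem}

\begin{proof}
Either hypothesis makes $\IM$ finite. By Lemma \ref{lem:post}, $\rho=D+|w-Z-e_1|^2$. Dropping $e_1$ and $e_2$ from $\rho$ and $W$ gives
$$ \rho_0=D+|w-Z|^2,\qquad W_0=\cE+2w^\top Z-2(|Z|^2-n). $$
Since $Z$ is standard normal and independent of $\cG$,
$$ E(\rho_0^2)=E\big((\Delta+n)^2+4|w|^2\big)+2n,\qquad E(W_0^2)=E\big(\cE^2+4|w|^2\big)+8n. $$
The sum of these is the right side of \eqref{eq:decomp} without the error term.

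The hypothesis bounds $\|\rho\|_2$ and $\|W\|_2$, or else $\|\rho_0\|_2$ and $\|W_0\|_2$. In both cases $\|w-Z\|_4$ is bounded, and so
\begin{equation}\label{eq:close}
\|\rho-\rho_0\|_2\le2\|w-Z\|_4\|e_1\|_4+\|e_1\|_4^2\to0,\qquad \|W-W_0\|_2\le\|\rho-\rho_0\|_2+\|e_2\|_2\to0.
\end{equation}
Now apply Lemma \ref{lem:identity}.
\end{proof}

The next lemma prevents $\Delta$ and $\cE$ from both being small throughout $J$. Let $L=\log(\sigma_2^2/\sigma_1^2)$. Let $\bar E$ denote expectation when $\sigma\in J$ is also random, with $\log\sigma^2$ uniform.

\begin{lem}\label{lem:tradeoff}
Fix $\lambda\ge0$, and put $\gamma=1/(1+2\lambda)$ and $\psi_\lambda=\exp(-\lambda D-\lambda\gamma|w|^2)$. Uniformly over honest procedures for which $\sup_J K$ is at most a given constant,
$$ \Big|\bar E(\cE\psi_\lambda)+2\lambda\,\bar E\big((\gamma n+\gamma^2|w|^2-D)\psi_\lambda\big)\Big|\le\frac2L+o(1). $$
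\end{lem}

\begin{proof}
Let $\Psi=\gamma^{-n/2}e^{-\lambda\rho}$. For fixed $f$ and $b$, the variable $\rho$ is proportional to $\sigma^{-2}$. Hence
$$ \frac{d\,E(\Psi)}{d\log\sigma^2}=\tfrac12E(\chi\Psi)+\lambda E(\rho\Psi). $$
Honesty gives $E((Y-\rho)\Psi)=0$, that is, $E(\chi\Psi)=-E(W\Psi)$. Averaging over $\log\sigma^2$,
\begin{equation}\label{eq:avg}
\bar E\big((W-2\lambda\rho)\Psi\big)=\frac2L\big(E_{\sigma_1}(\Psi)-E_{\sigma_2}(\Psi)\big).
\end{equation}
The functions $e^{-\lambda\rho}$ and $\lambda\rho e^{-\lambda\rho}$ are bounded and Lipschitz on $\rho\ge0$. By \eqref{eq:close} we may therefore replace $W,\rho,\Psi$ in \eqref{eq:avg} by $W_0$, $\rho_0$ and $\Psi_0=\gamma^{-n/2}e^{-\lambda\rho_0}$, at a cost of $o(1)$.

Now integrate over $Z$. We have $E(\Psi_0\mid\cG)=\psi_\lambda\in(0,1]$, so the right side is at most $2/L$ in absolute value. Weighting by $\Psi_0/\psi_\lambda$ changes the conditional law of $Z$ to $N((1-\gamma)w,\gamma I)$. Under this law $\rho_0$ has mean $D+\gamma n+\gamma^2|w|^2$. Since $1-\gamma=2\lambda\gamma$, the mean of $W_0$ is
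$$ \cE+2(1-\gamma)(n+\gamma|w|^2)=\cE+4\lambda(\gamma n+\gamma^2|w|^2). $$
Substituting these two means proves the lemma.
\end{proof}

Call a probability density $\pi$ \emph{admissible} if its support is a compact interval in $(0,\infty)$, it is smooth and positive inside that interval, and for some constant $C$,
$$ \pi\le Ce^{-1/(Cd)},\qquad |(\log\pi)'|+|(\log\pi)''|\le Cd^{-3}, $$
where $d$ is the distance to the nearer endpoint. We use these standard facts about the Airy function \cite[Chapter 9]{DLMF}: $\Ai''(s)=s\Ai(s)$; $\Ai>0$ on $(-\nu,\infty)$; and as $s\to\infty$, both $\Ai$ and $\Ai'$ decay faster than exponentially, with $\Ai'(s)/\Ai(s)=-\sqrt s+O(1/s)$.

\begin{lem}\label{lem:airy}
Let $\delta>0$.
\begin{enumerate}
\item[(i)] There is a finite sum $\varphi(z)=\sum_{j=0}^Nc_je^{-jz}$ such that $2z+4\varphi'(z)-\varphi(z)^2\ge4\nu-\delta$ for all $z\ge0$.
\item[(ii)] There is an admissible density $\pi_0$ with $\int\big((\pi_0')^2/\pi_0+4z\pi_0\big)\,dz\le4\nu+\delta$.
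\end{enumerate}
\end{lem}

\begin{proof}
For (i), let $\nu_0=\nu-\delta/8$, $U(z)=\Ai(z/2-\nu_0)$ and $\varphi_0=-4U'/U$. On $[0,\infty)$,
$$ 2z+4\varphi_0'-\varphi_0^2=2z-16U''/U=4\nu-\delta/2. $$
With $s=z/2-\nu_0$ we have $\varphi_0=2\sqrt s+O(1/s)$, so $4\varphi_0'=\varphi_0^2-4s\to0$ as $z\to\infty$.

Define $\varphi_1$ to equal $\varphi_0$ on $[0,z_0]$, to have a derivative that moves linearly to $0$ on $[z_0,z_0+\tau]$, and to be constant afterwards. For $z\ge z_0$,
$$ 2z+4\varphi_1'-\varphi_1^2\ge4\nu-\delta/2-8|\varphi_0'(z_0)|-O_{z_0}(\tau). $$
Taking $z_0$ large and then $\tau$ small makes this at least $4\nu-3\delta/4$. The function $\varphi_1(-\log x)$ is $C^1$ on $[0,1]$, since it is constant near $0$. Approximate it in $C^1$ by a polynomial and put $x=e^{-z}$. This approximates $\varphi_1$ and $\varphi_1'$ uniformly on $[0,\infty)$, which gives (i).

For (ii), let $U(z)=\Ai(z-\nu)$ instead. Since $U(0)=0$ and $U''=(z-\nu)U$, integration by parts gives $\int_0^\infty((U')^2+zU^2)=\nu\int_0^\infty U^2$. For $0<\tau<1$, define the cutoff
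$$ \phi_\tau(z)=\exp\left(-\frac\tau{z-\tau}-\frac\tau{\tau^{-1}-z}\right)\quad\text{on }(\tau,\tau^{-1}), $$
with value $0$ elsewhere. The density $\pi_0\propto(U\phi_\tau)^2$ is admissible. Also $0\le\phi_\tau\le1$, and $\phi_\tau\to1$ pointwise on $(0,\infty)$ as $\tau\to0$. By dominated convergence it suffices to show that $\int U^2(\phi_\tau')^2\to0$.

On the support, $(\phi_\tau')^2\le2\omega(z-\tau)+2\omega(\tau^{-1}-z)$, where $\omega(s)=\tau^2s^{-4}e^{-2\tau/s}$. The first term contributes $O(\tau)$, because $U(z)=O(z)$ and $\int_0^\infty(\tau+s)^2\omega(s)\,ds=O(\tau)$. The second contributes $O(\tau^2)$ on $z\le\tau^{-1}-1$. On the remaining unit interval $U$ is exponentially small in $1/\tau$, while $\int_0^\infty\omega=O(1/\tau)$.
\end{proof}

We now define the learner to be used in Proposition \ref{prop:hidden}. Fix any ridge parameter $\alpha>0$. With sums taken over its training rows, the learner computes
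$$ A=\sum_jx_jx_j^\top+\alpha I,\qquad \hat b=A^{-1}\sum_jx_jy_j,\qquad r_j=y_j-x_j^\top\hat b, $$
$$ v=\frac1m\sum_jr_j^2,\qquad g=A^{-1}\sum_jx_jr_j^3. $$
If $v=0$, it resets $v$ to $1$. It then chooses two numbers $t,\xi>0$ as described below, draws
\begin{equation}\label{eq:learner}
\beta\sim N\left(\mu,\ t\xi A^{-1}\right),\qquad \mu=\hat b-\frac{\xi}{2t}\,g,
\end{equation}
and returns $f(x)=x^\top\beta$. There are two versions.

\begin{itemize}
\item The \emph{scale-free version} uses an admissible density $\pi$ supported in $(0,1]$. It draws $\xi$ from $\pi$ and sets $t=ve^{-\xi}$. Its output is $\theta=(\log t,\beta)$. The density of $\theta$ is $\pi(\xi)$ times the normal density in \eqref{eq:learner}, both evaluated with $\xi=\log(v/t)$, and is zero where $\pi(\xi)=0$.
\item The \emph{tuned version} uses $\sigma$ and a constant $\xi_0\in(0,1]$. It sets $t=\sigma^2e^{-\xi_0}$ and $\xi=\max(\log(v/t),\xi_0/2)$. Its output is $\theta=\beta$.
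\end{itemize}

With the report \eqref{eq:T}, both versions are honest, the second even if it is given the wrong $\sigma$. The variance and the shift in \eqref{eq:learner} are designed to cancel fluctuations of order $\xi^{-1}$ and $\xi^{-1/2}$ in $\cE$.

\begin{lem}\label{lem:expand}
For either version, $K$ converges to a limit that does not depend on $\alpha$, $c$, $\Sigma$ or $\sigma$. The limit is
\begin{equation}\label{eq:limit}
n(n+10)+4\int\frac{(\pi')^2}{\pi}+2n^2E(\xi)+O\big(nE(\xi)+n^2E(\xi^2)\big),
\end{equation}
with an absolute implied constant. In the scale-free version $\xi$ has density $\pi$. In the tuned version $\xi=\xi_0$ and the integral is omitted.
\end{lem}

\begin{proof}
We expand $w$ and $\cE$ and then apply Lemma \ref{lem:decomp}. Dividing $y$ by $\sigma$ and replacing $x$ by $\Sigma^{-1/2}x$ reduces the problem to $\sigma=1$ and $\Sigma=I$. This replaces $\alpha I$ by a fixed positive definite matrix $\Lambda$ and changes the covariance of $b$, but we still have $b=\Ot(1)$.

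In this proof $A,\hat b,r_j,v,g,\xi=\log(v/t)$ and $\mu$ are computed from all $m$ rows. A subscript $(i)$ means that row $i$ is deleted. The realized $t$ is used throughout. Put
$$ h=t\xi,\qquad a=\frac{\xi}{2t},\qquad \zeta=\sqrt{m/h}\,(\beta-\mu). $$
Put $s=\pi'(\xi)/\pi(\xi)$ in the scale-free version and $s=0$ in the tuned version.

\medskip\noindent\emph{Step 1: averages over rows.}
We have $A/m=I+\Ot(m^{-1/2})$ and $r_j=\epsilon_j-x_j^\top(\hat b-b)$, with $\hat b-b=\Ot(m^{-1/2})$. So for any fixed polynomial $F$,
\begin{equation}\label{eq:lln}
\frac1m\sum_jF(x_j,r_j)=E\big(F(x_1,\epsilon_1)\big)+\Ot(m^{-1/2}).
\end{equation}
In particular $v=1+\Ot(m^{-1/2})$. Let $H_k$ be the monic Hermite polynomials, so that $H_2(r)=r^2-1$, $H_3(r)=r^3-3r$ and $E(H_k(\epsilon_1)^2)=k!$. Put $G_k=m^{-1/2}\sum_jx_jH_k(\epsilon_j)$. For $k\ge2$ we have $E(H_k'(\epsilon_1))=0$, so Taylor's formula gives
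\begin{equation}\label{eq:herm}
m^{-1/2}\sum_jx_jH_k(r_j)=G_k+\Ot(m^{-1/2}).
\end{equation}
The normal equations give $\sum_jx_jr_j=\Lambda\hat b=\Ot(1)$, and hence $\sqrt m\,g=G_3+\Ot(m^{-1/2})$. Both $\hat b$ and $\tilde b$ are within $\Ot(m^{-1})$ of the least squares solution. So $Q=mv-m+n+\Ot(m^{-1})$, and up to errors $\Ot(m^{-1/2})$,
\begin{equation}\label{eq:wE}
w=\sqrt m\,(\beta-\hat b)=\sqrt h\,\zeta-aG_3,\qquad \cE=m(T-v)-2n-|w|^2.
\end{equation}

\medskip\noindent\emph{Step 2: deleting a row.}
We have $\hat b-\hat b_{(i)}=A_{(i)}^{-1}x_ir_i=A^{-1}x_ir_i+\Ot(m^{-2})$. After the deletion, row $j$ has residual $r_j+x_j^\top(\hat b-\hat b_{(i)})$. Expand the squares and cubes of these residuals, and write $S=\sum_jr_j^2x_jx_j^\top$. This gives $mv_{(i)}=mv-r_i^2+\Ot(m^{-1})$, and
\begin{align*}
\xi_{(i)}&=\xi-r_i^2/m+\Ot(m^{-3/2}),\\
A(g-g_{(i)})&=x_ir_i^3-3SA^{-1}x_ir_i-x_ix_i^\top g+\Ot(m^{-1}).
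\end{align*}
Let $q(r)=r-aH_3(r)$ and $\Gamma=3a\sqrt m\,(SA^{-1}-I)$. The matrix $\Gamma$ is $\Ot(1)$ and does not depend on $i$. It follows that
\begin{equation}\label{eq:d}
d_i:=A(\mu-\mu_{(i)})=x_iq(r_i)+\frac1{\sqrt m}\left(\Gamma x_ir_i+a\,x_ix_i^\top G_3-\frac{r_i^2}{2t}\,G_3\right)+\Ot(m^{-1}).
\end{equation}

In the tuned version $\xi=\xi_0+\Ot(m^{-1/2})$, so the truncation at $\xi_0/2$ does not affect these estimates. In the scale-free version $\xi_{(i_*)}$ has density $\pi$, so the reciprocal of its distance to the endpoints is $\Ot(1)$. All the $\xi_{(i)}$, and $\xi$ itself, are within $\Ot(m^{-1})$ of it. Admissibility then gives $s=\Ot(1)$ and
$$ \log\pi(\xi_{(i)})=\log\pi(\xi)-s\,r_i^2/m+\Ot(m^{-3/2}). $$
In both versions, \eqref{eq:learner} and \eqref{eq:d} show that $\zeta=\zeta_0+\Ot(m^{-1/2})$, where $\zeta_0$ is standard normal and independent of $(X,b,\epsilon,i_*,t)$.

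\medskip\noindent\emph{Step 3: the weights.}
Since $\beta-\mu_{(i)}=\sqrt{h/m}\,\zeta+A^{-1}d_i$, the following hold up to errors $\Ot(m^{-3/2})$:
\begin{align*}
(\beta-\mu_{(i)})^\top A_{(i)}(\beta-\mu_{(i)})&=\frac hm\,\zeta^\top A\zeta+2\sqrt{\frac hm}\,\zeta^\top d_i+\frac{|d_i|^2-h(x_i^\top\zeta)^2}m,\\
t\xi_{(i)}&=h\left(1-\frac{r_i^2}{m\xi}\right),\\
\log\det A_{(i)}&=\log\det A-\frac{|x_i|^2}m.
\end{align*}
Insert these into $\log k_i$ and exponentiate. After removing a factor common to all $i$, which does not change $T$, we obtain
\begin{equation}\label{eq:k}
k_i=1-\frac{\zeta^\top d_i}{\sqrt{mh}}+\frac{u_i}m+\Ot(m^{-3/2}),
\end{equation}
where
$$ u_i=\frac{(x_i^\top\zeta)^2-|x_i|^2}2\left(1+\frac{q(r_i)^2}h\right)-\left(s+\frac{|\zeta|^2-n}{2\xi}\right)r_i^2. $$

\medskip\noindent\emph{Step 4: the report.}
Let a bar and $\cov$ denote the empirical mean and covariance over the $m$ rows. Then $T=\bar\ell+\cov(k,\ell)/\bar k$. By Step 1 and \eqref{eq:k},
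$$ \ell_i=r_i^2-\frac{2r_ix_i^\top w}{\sqrt m}+\Ot(m^{-1}),\qquad \bar\ell=v+\frac{|w|^2}m+\Ot(m^{-3/2}),\qquad \bar k=1+\Ot(m^{-1/2}). $$
Multiplying out polynomials gives $qH_2=(2-6a)H_1+(1-6a)H_3-aH_5$. By orthogonality of the $H_k$, for fixed $a$,
$$ E\big(\epsilon_1q(\epsilon_1)\big)=1,\qquad E\big(q(\epsilon_1)^2H_2(\epsilon_1)\big)=2-12a+36a^2. $$

The remaining displays in this step hold up to errors $\Ot(m^{-1/2})$. From \eqref{eq:herm} and the normal equations,
$$ \sqrt m\,\cov\big(xq(r),r^2\big)=(1-6a)G_3-aG_5. $$
By \eqref{eq:lln}, the three terms in parentheses in \eqref{eq:d} have covariances $0$, $0$ and $-G_3/t$ with $r^2$, and $xq(r)$ has covariance $w$ with $r\,x^\top w$, all to the same accuracy. Therefore
$$ \sqrt m\,\cov(d,\ell)=(1-6a-1/t)G_3-aG_5-2w=-2\sqrt h\,\zeta-(4a+1/t-1)G_3-aG_5. $$
Again by \eqref{eq:lln},
$$ \cov(u,\ell)=(|\zeta|^2-n)\left(\frac{1-6a+18a^2}h-\frac1\xi\right)-2s. $$
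Combining these with \eqref{eq:wE} and \eqref{eq:k} gives
\begin{equation}\label{eq:E}
\cE=-2s+\frac{\zeta^\top\big((4a+1/t-1)G_3+aG_5\big)}{\sqrt h}+B\,(|\zeta|^2-n),
\end{equation}
where $B=2+(1-6a+18a^2)/h-1/\xi$.

\medskip\noindent\emph{Step 5: the limit.}
At a further cost of $\Ot(m^{-1/2})$ in \eqref{eq:wE} and \eqref{eq:E}, replace $\zeta$ by $\zeta_0$, replace $t$ by $e^{-\xi}$, and replace $\xi$ by $\xi_{(i_*)}$ or $\xi_0$ according to the version. Now $\xi$, $\zeta$ and $(G_3,G_5)$ are independent, and
$$ h=\xi e^{-\xi},\qquad a=\tfrac12\xi e^\xi,\qquad B=2+\frac{e^\xi-1}\xi-3e^{2\xi}+\tfrac92\xi e^{3\xi}=O(\xi). $$

The main terms have bounded moments of all orders; for $s$ this follows from admissibility. The moments of $w$ and $\cE$ themselves grow at most polynomially in $m$. Indeed $0\le T\le\max_i\ell_i$, and on any training set $A^{-1}$ is bounded, $\sum_j r_j^2\le|y|^2$, and $|g|\le C(mv)^{3/2}\max_j|x_j|$. Moreover, either $t$ is constant, or it lies between $v_{(i_*)}/e$ and $v_{(i_*)}$. So the remainders tend to $0$ in every $L^k$.

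The pair $(G_3,G_5)$ converges, with all moments, to independent $N(0,6I)$ and $N(0,120I)$ vectors. Thus, given $\xi$, the limiting law of $w$ is $N(0,\eta I)$, where $\eta=h+6a^2=\xi+O(\xi^2)$. The three terms of \eqref{eq:E} are orthogonal given $\xi$. Since $D=0$, Lemma \ref{lem:decomp} yields
\begin{multline}\label{eq:exact}
\lim_{m\to\infty}K=n(n+10)+4E(s^2)+E\big(n(n+2)\eta^2+2n(n+4)\eta\big)\\
+nE\left(\frac{6(4a+e^\xi-1)^2+120a^2}h+2B^2\right).
\end{multline}
For $0<\xi\le1$ the quantity inside the last expectation is $O(\xi)$. In the scale-free version $E(s^2)=\int(\pi')^2/\pi$. This proves \eqref{eq:limit}.
\end{proof}

\section{Main Result}

\begin{thm}\label{thm:main}
Hold $n$, $\Sigma$ and $c$ fixed as $m\to\infty$.
\begin{enumerate}
\item[(a)] For each $\sigma>0$, the infimum of $K$ over all honest procedures tends to $n(n+10)$.
\item[(b)] There is an honest procedure, using no knowledge of $\sigma$, $c$ or $\Sigma$, for which $K\to\kappa_n$ uniformly for $\sigma$ in compact subsets of $(0,\infty)$. The limit depends only on $n$, and
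$$ \kappa_n=n^2+(4\nu+o(1))\,n^{4/3}\qquad(n\to\infty). $$
\item[(c)] Let $0<\sigma_1<\sigma_2$, $\delta>0$ and $n\ge n_0(\sigma_1,\sigma_2,\delta)$. For all large $m$, every honest procedure satisfies
$$ \sup_{\sigma_1\le\sigma\le\sigma_2}K\ \ge\ n^2+(4\nu-\delta)\,n^{4/3}. $$
\end{enumerate}
\end{thm}

\begin{proof}
For (a), apply Lemma \ref{lem:decomp} to any honest procedure with $K\le n(n+10)$. The expectation in \eqref{eq:decomp} is nonnegative, so $K\ge n(n+10)-o(1)$, uniformly over such procedures. Conversely, by Lemma \ref{lem:expand} the tuned version has $\lim K=n(n+10)+O(n^2\xi_0)$, and $\xi_0$ can be arbitrarily small.

\medskip
For (c), we need only consider procedures with $K\le n^2+4\nu n^{4/3}$ throughout $J=[\sigma_1,\sigma_2]$. Lemmas \ref{lem:decomp} and \ref{lem:tradeoff} apply uniformly to these. In this part, $o(1)$ denotes a quantity that tends to $0$, uniformly over such procedures, when first $m\to\infty$ and then $n\to\infty$. The errors that remain after the first limit do not depend on $\Sigma$ or $c$.

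Take $\varphi(z)=\sum_{j=0}^Nc_je^{-jz}$ from Lemma \ref{lem:airy}(i), with $\delta/2$ in place of $\delta$. Set
$$ z=n^{-1/3}\Delta,\qquad \lambda_j=jn^{-1/3},\qquad \gamma_j=\frac1{1+2\lambda_j},\qquad \Phi=\sum_{j=0}^Nc_j\psi_{\lambda_j}. $$
We have $e^{-jz}\le\psi_{\lambda_j}\le e^{-\gamma_jjz}$ and $\gamma_j\to1$. So $\psi_{\lambda_j}=e^{-jz}+o(1)$ and $\Phi=\varphi(z)+o(1)$, uniformly in $w$ and $D$. Also
$$ \lambda_j\,\big|\gamma_j^2|w|^2-D\big|\,\psi_{\lambda_j}\le jz\,e^{-\gamma_jjz}\le1/\gamma_j. $$
Since $\lambda_jn=jn^{2/3}$, Lemma \ref{lem:tradeoff} gives $\bar E(\cE\psi_{\lambda_j})=2n^{2/3}\big(\bar E(-je^{-jz})+o(1)\big)$. Summing with coefficients $c_j$,
$$ \bar E(\cE\Phi)=2n^{2/3}\big(\bar E(\varphi'(z))+o(1)\big). $$
Now use $\cE^2\ge2n^{2/3}\cE\Phi-n^{4/3}\Phi^2$ and $2n\Delta=2n^{4/3}z$ to get
$$ \bar E(2n\Delta+\cE^2)\ge n^{4/3}\Big(\bar E\big(2z+4\varphi'(z)-\varphi(z)^2\big)-o(1)\Big)\ge\big(4\nu-\delta/2-o(1)\big)n^{4/3}. $$
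By Lemma \ref{lem:decomp}, the average of $K$ over $\log\sigma^2$ is at least $n^2+(4\nu-\delta)n^{4/3}$ when $n\ge n_0$ and $m$ is large. The supremum is at least the average.

\medskip
For (b), fix $\delta>0$ and take $\pi_0$ from Lemma \ref{lem:airy}(ii). Let $\pi$ be the density of $\xi=2n^{-2/3}z$, where $z$ has density $\pi_0$. It is admissible, and it is supported in $(0,1]$ for large $n$. A change of variables gives
$$ 4\int\frac{(\pi')^2}\pi+2n^2E(\xi)=n^{4/3}\int\left(\frac{(\pi_0')^2}{\pi_0}+4z\pi_0\right)dz\le(4\nu+\delta)n^{4/3}. $$
By Lemma \ref{lem:expand}, the scale-free version has
$$ \lim_{m\to\infty}K\le n^2+(4\nu+\delta)n^{4/3}+10n+O_\delta(n^{2/3}). $$
Let $\delta$ tend to $0$ sufficiently slowly with $n$. For the finitely many $n$ that this leaves out, use any admissible density supported in $(0,1]$. This defines the procedure and gives $\kappa_n\le n^2+(4\nu+o(1))n^{4/3}$. The convergence in Lemma \ref{lem:expand} is uniform on compact sets of $\sigma$, so part (c) gives the reverse inequality.
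\end{proof}

\section{Numerical Illustration}

The table gives the number of lost rows, $K/2$, for the two dimensions used in the experiments of \cite{Dubbs2025}. The entries are evaluations of the asymptotic formulas \eqref{eq:split} and \eqref{eq:exact} and of Theorem \ref{thm:main}(a). They are not simulations, and they do not show how large $m$ must be for the limits to be accurate.

\begin{center}
\begin{tabular}{c|c|c|c|c}
$n$ & Best split, $m=10^4$ & Best split, $m=10^6$ & Tuned version, $\xi_0=0.01$ & Lower bound\\ \hline
5 & 2{,}300 & 49{,}000 & 40.1 & 37.5\\
10 & 3{,}400 & 74{,}000 & 105.7 & 100
\end{tabular}
\end{center}

\section{Discussion}

The $m^{2/3}$ rule of \cite{Dubbs2024,Dubbs2025} is the right way to size an ordinary split, but the loss of order $m^{2/3}$ rows is not needed for an honest report. The unavoidable loss is bounded in $m$. Like the leading terms of the best split, it does not depend on $\alpha$, $c$ or $\Sigma$, and no nonlinear learner can reduce it.

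The procedure in Theorem \ref{thm:main}(b) also returns a more accurate model. By the proofs of Lemmas \ref{lem:decomp} and \ref{lem:expand}, $E(\rho)\to n(1+E(\eta))$, so its expected excess error is of order $1/m$, against order $m^{-2/3}$ for the best split. For fixed $n$, all the weights in \eqref{eq:T} can be computed in $O(m)$ arithmetic operations from the sample moments of degree at most four.

Two questions remain open. When $\sigma$ is unknown and $n$ is small, we only place the optimal coefficient between $n(n+10)$ and $\kappa_n$. Also, honesty controls only the conditional mean of $T$. A large test set gives small variance under non-Gaussian distributions as well, which we have not proved for the report \eqref{eq:T}. It would be useful to know how many rows that stronger guarantee costs.

\end{document}
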